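# Planarity Limits Non-Reversible Acceleration: The Fastest Markov Chain on the Square Grid Mixes in $n^{4/3}$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Giving up reversibility can make a Markov chain mix much faster. We determine how much can be gained on the $n\times n$ grid, when the chain must move along grid edges and keep the uniform stationary distribution. Reversible chains need order $n^2$ steps, while diameter and bottleneck arguments only force order $n$. We prove that the optimum is $\Theta(n^{4/3})$. The lower bound is general: every chain with a planar transition graph and stationary distribution $\phi$ has mixing and relaxation times $\Omega(\|\phi\|_\infty^{-2/3})$, with no assumption on degrees, symmetry or the size of the transition probabilities. This is a sharp non-reversible counterpart of the Spielman–Teng bound. The proof builds on the mechanism behind a recent analysis of Laplacian representations in reinforcement learning: value functions of a non-reversible chain are smooth for its symmetrized Laplacian. We combine it with the stream function of the chain and a tiling by trapezoids.

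## 1 Introduction

An agent that follows a fixed memoryless policy moves through its environment as a Markov chain. The mixing time of this chain governs how quickly the agent gathers representative data. It is therefore natural to ask for the fastest chain with a prescribed transition graph and stationary distribution. Boyd et al. (2004) studied this problem for reversible chains, for which optimizing the spectral gap is a semidefinite program.

Much less is known without reversibility. Gerencsér (2011) solved the case of the $n$-cycle, where every chain with uniform stationary distribution needs order $n^2$ steps. If the state space may be enlarged with a memory variable, order $n$ steps suffice on cycles and on grids of side $n$ (Diaconis et al., 2000; Chen et al., 1999). For the square grid itself, the optimal order has remained open to our knowledge. The diameter gives a lower bound of order $n$, and the lazy random walk gives an upper bound of order $n^2$. General planar graphs with $N$ vertices show the same gap: reversible chains need order $N$ steps (Spielman & Teng, 2007), whereas separators force only $\sqrt N$ for arbitrary chains (Lipton & Tarjan, 1979).

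Our starting point is the work of Giorgi et al. (2026) on Laplacian features for non-symmetric dynamics, which they test on gridworlds. The central step of their truncation bound (their Lemma 3.4) computes the energy of a value function in the *symmetrized* Laplacian from the *non-symmetric* Poisson equation. The circulating part of the dynamics cancels, so the value function is smooth however strong the circulation is. They use this smoothness to approximate value functions. We use it to limit what circulation can achieve. Planar incompressible flows obey exact identities that hold on a graph only up to errors at the vertices, and the energy identity absorbs these errors.

**Our contribution.** We settle the problem for the square grid, and the worst-case exponent for planar graphs.

1. Every planar chain with $p=\|\phi\|_\infty$ small has two sets of constant measure between which it travels at rate $O(p^{2/3})$. Its mixing and relaxation times are therefore $\Omega(p^{-2/3})$. For uniform $\phi$ this improves $N^{1/2}$ to $N^{2/3}$.
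2. There is a doubly stochastic nearest-neighbor chain on the $n\times n$ grid with mixing time $O(n^{4/3})$.

We also show that order $n$ is attainable on grids of every fixed dimension $d\ge3$. All proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. We set $[n]=\{1,\dots,n\}$, $\langle f,g\rangle=\sum_xf(x)g(x)$ and $\operatorname{osc}f=\max f-\min f$.

**Value Functions and Mixing.** Let $P$ be an irreducible stochastic matrix on a finite set $\mathcal S$ with at least two states. Let $\phi$ be its stationary distribution, $\Phi=\operatorname{diag}(\phi)$ and $\|v\|_\Phi^2=v^\top\Phi v$. For a reward $\bar r$ with $\phi^\top\bar r=0$, the value function solves
$$(I-P)v=\bar r,\qquad \phi^\top v=0.$$
The *relaxation time* is $\tau=\max_{\bar r\neq0}\|v\|_\Phi/\|\bar r\|_\Phi$ (Chatterjee, 2023). For reversible chains it is the inverse spectral gap. The *mixing time* $t_{\rm mix}$ is the first $t$ with $\max_x\|P^t(x,\cdot)-\phi\|_{\rm TV}\le1/4$. One always has $1/2\le\tau\lesssim t_{\rm mix}$ (Lemma C.1).

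**The Symmetrized Laplacian.** For $x\ne y$ let $q(x,y)=\phi(x)P(x,y)$. These weights are *balanced*, meaning that $\sum_yq(x,y)=\sum_yq(y,x)$ for every $x$. For any balanced weights, put
$$Qu(x)=\sum_yq(x,y)\big(u(y)-u(x)\big),\qquad \mathcal E(u)=\frac12\sum_{x,y}q(x,y)\big(u(y)-u(x)\big)^2.$$
For the weights of $P$, we have $\mathcal E(u)=u^\top\Phi Lu$, where $L=I-(P+\Phi^{-1}P^\top\Phi)/2$ is the Laplacian of Giorgi et al. (2026). Expanding the square and using balance gives the *energy identity*
$$\mathcal E(u)=-\langle u,Qu\rangle. \tag{1}$$
For a value function it reads $v^\top\Phi Lv=v^\top\Phi\bar r$.

**Capacity and Rates.** The *walk* of irreducible balanced weights $q$ jumps from $x$ to $y$ with probability proportional to $q(x,y)$. For disjoint sets $A,B$, let $u(x)$ be the probability that the walk from $x$ hits $B$ before $A$. Define
$$\operatorname{cap}(A,B)=\sum_{a\in A}\sum_yq(a,y)u(y).$$
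This quantity is monotone and subadditive in $B$. Since $Qu$ vanishes off $A\cup B$,
$$\operatorname{cap}(A,B)=\langle\psi,Qu\rangle=\mathcal E(u)\qquad\text{whenever }\psi|_A=1,\ \psi|_B=0. \tag{2}$$
The last equality follows from (1) by taking $\psi=1-u$, because $\langle1,Qu\rangle=0$.

The *rate* of a recurring event is its long-run frequency per step of the walk, multiplied by $\sum_{x,y}q(x,y)$. Thus the jump $x\to y$ has rate $q(x,y)$. A *crossing* is a piece of trajectory from $A$ to $B$ whose interior avoids $A\cup B$. Crossings have rate $\operatorname{cap}(A,B)$.

**The Stream Function.** Suppose balanced weights are supported on a connected plane graph. Their antisymmetric part is a circulation, hence a linear combination of face boundaries. So there is a function $H$ on the faces, unique up to a constant, with
$$q(x,y)-q(y,x)=H(\text{face left of }x\to y)-H(\text{face right of }x\to y). \tag{3}$$
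Suppose all row sums of $q$ are at most $p$. Then the total variation of $H$ around a vertex is at most $2p$, so its values on the faces at one vertex differ by at most $p$. We write $\bar H(x)$ for its value on an arbitrarily chosen face at $x$.

## 3 Mixing Time of Planar Chains

We make a single structural assumption.

**Assumption 3.1 (Planar dynamics).** The undirected graph that joins $x\neq y$ when $P(x,y)+P(y,x)>0$ is planar.

This covers irreducible nearest-neighbor policies in a gridworld with any arrangement of walls. By adding edges of weight zero, we may take the graph to be a plane triangulation.

### 3.1 Main Theorem

**Theorem 3.2.** *There are absolute constants $\theta,C>0$ with the following property. Let Assumption 3.1 hold and put $p=\|\phi\|_\infty$. If $p<\theta$, then for every $h\ge p$ there are disjoint sets $A,B$ with $\phi(A),\phi(B)\ge\theta$ and*
$$\operatorname{cap}(A,B)\le\frac{2p^2}{h^2}+Ch. \tag{4}$$
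*Consequently, for every value of $p$,*
$$t_{\rm mix}\gtrsim\tau\gtrsim p^{-2/3}.$$

The parameter $h$ is a threshold for the range of the stream function. If $H$ varies by more than $h$, the chain must cross many streamlines, and this produces the first term. If $H$ varies by less, the circulation is too weak to carry much mass, and this produces the second. They balance at $h=p^{2/3}$. The next two subsections treat these regimes in turn.

### 3.2 Strong Circulation

In the continuum, transport by a planar incompressible flow conserves every function of $H$. On a graph, $H$ lives on faces and the chain lives on vertices, so conservation is only approximate. The energy identity shows that the defect costs no more than ordinary diffusion.

**Lemma 3.3.** *Let Assumption 3.1 hold and let $F:\mathbb R\to\mathbb R$ be $(1/h)$-Lipschitz. If $F\circ\bar H$ equals $1$ on $A$ and $0$ on $B$, then $\operatorname{cap}(A,B)\le2p^2/h^2$.*

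### 3.3 Weak Circulation

When $H$ has small range, the states can be placed in the plane so that every thick annulus is crossed slowly.

**Lemma 3.4 (Drawing Lemma).** *Let $q$ be irreducible balanced weights supported on a plane triangulation with at least four vertices. Suppose that the row sums are at most $p$ and that $\operatorname{osc}H\le h$, where $h\ge p$. Then there is an injective map $\xi:\mathcal S\to\mathbb R^2$ such that, for all $o\in\mathbb R^2$ and $\rho>0$,*
$$\operatorname{cap}(A,B)\lesssim h\quad\text{whenever}\quad A\subseteq\{\|\xi-o\|_\infty\le\rho\},\quad B\subseteq\{\|\xi-o\|_\infty>150\rho\}.$$

For reversible chains $H$ is constant, and $h=p$ recovers the Spielman–Teng order. The essential feature of the lemma is that it is *linear* in $h$. Even on a grid whose symmetric weights are all of order $p$, estimating the circulation by Cauchy–Schwarz gives only $h^2/p$. Inserted in (4), that would return the old bound $p^{-1/2}$.

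The vertical coordinate of $\xi$ is a harmonic function of the chain. It turns each edge into a trapezoid whose sides have slopes given by $H$. By planarity, the probability of a sideways passage is monotone along each horizontal line. We can then estimate the circulation by a total variation, which gives the linear dependence. What remains is an error at the vertices, and the energy identity again absorbs it.

## 4 Remarks on the Sharpness of the Bound

Let $T_d(n)$ be the smallest mixing time of an irreducible doubly stochastic chain on $[n]^d$ that, at each step, stays put or moves to a nearest neighbor.

**Theorem 4.1.** *For $n\ge2$, with constants depending only on $d$,*
$$T_1(n)\asymp n^2,\qquad T_2(n)\asymp n^{4/3},\qquad T_d(n)\asymp n\quad(d\ge3).$$
*For $d=2$, the optimal relaxation time is also of order $n^{4/3}$.*

In particular, the exponent $2/3$ in Theorem 3.2 cannot be improved.

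The optimal planar chain is a one-way circuit with $w$ lanes that winds through the grid. A lap takes about $n^2/w$ steps, and diffusion across the lanes takes about $w^2$ steps. These agree at $w\asymp n^{2/3}$, and they correspond to the two terms of (4). A circuit alone leaves the position along the lap predictable. We therefore leave resting states between the lanes and take a uniformly random action with probability of order $n^{-4/3}$. In dimension three, lanes can pass each other without meeting, and the obstruction disappears.

## 5 Related Works

For reversible chains, Olesker-Taylor & Zanetti (2024) relate the fastest mixing time to vertex expansion. Lifted chains (Diaconis et al., 2000; Chen et al., 1999) can achieve a square-root speed-up by enlarging the state space. Theorem 4.1 shows that on the square grid the enlargement is necessary for such a speed-up.

Chatterjee (2023) developed the relaxation time used here; see Xu (2026) and Eberle & Lörler (2026) for recent work. He found translation-invariant walks with irrational drift on the two-dimensional discrete torus whose relaxation time has order $n^{4/3}$. This is the closest earlier appearance of our exponent that we know. Those walks are analyzed by Fourier methods and still need order $n^2$ steps to mix. The exponent is also consistent with the $\nu^{1/3}$ limit on enhanced dissipation at diffusivity $\nu$ for a fixed regular planar flow (Bruè et al., 2024). Our lower bound is uniform over all planar chains and assumes no regularity.

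Several of our tools are classical. Identity (1) is standard in the theory of non-symmetric Dirichlet forms, and non-reversible capacities are treated by Gaudillière & Landim (2014). The trapezoid tiling of a planar Markov chain is due to Kenyon (1998) and extends the squared rectangles of Brooks et al. (1940). Our monotonicity argument was suggested by the positivity of the Jacobian of planar $\sigma$-harmonic maps (Alessandrini & Nesi, 2001). Finding a slow observable from a drawing follows the strategy of Spielman & Teng (2007), who used circle packings.

## 6 Conclusion

With a uniform stationary distribution on $N$ states, non-reversibility can reduce the mixing time of a planar chain from order $N$ to order $N^{2/3}$, and no further. The square grid attains this limit. We have not treated graphs on the torus or on surfaces of higher genus, where the stream function is multivalued. It would also be interesting to know whether the $k$-th smallest singular value of $I-P$ is $O((k/N)^{2/3})$ for all doubly stochastic planar chains.

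## Impact Statement

This work is mathematical. It describes limits on local sampling and exploration rules, and we foresee no direct societal risk.

## References

- Alessandrini, G. and Nesi, V. Univalent $\sigma$-harmonic mappings. *Arch. Ration. Mech. Anal.* 158, 2001.
- Boyd, S., Diaconis, P. and Xiao, L. Fastest mixing Markov chain on a graph. *SIAM Review* 46, 2004.
- Brooks, R. L., Smith, C. A. B., Stone, A. H. and Tutte, W. T. The dissection of rectangles into squares. *Duke Math. J.* 7, 1940.
- Bruè, E., Coti Zelati, M. and Marconi, E. Enhanced dissipation for two-dimensional Hamiltonian flows. *Arch. Ration. Mech. Anal.* 248, 2024.
- Chatterjee, S. Spectral gap of nonreversible Markov chains. arXiv:2310.10876, 2023.
- Chen, F., Lovász, L. and Pak, I. Lifting Markov chains to speed up mixing. *STOC*, 1999.
- Diaconis, P., Holmes, S. and Neal, R. M. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.* 10, 2000.
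- Di Battista, G., Eades, P., Tamassia, R. and Tollis, I. G. *Graph Drawing*. Prentice Hall, 1999.
- Eberle, A. and Lörler, F. Relaxation times of non-reversible Markov processes. arXiv:2607.10801, 2026.
- Gaudillière, A. and Landim, C. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probab. Theory Relat. Fields* 158, 2014.
- Gerencsér, B. Markov chain mixing time on cycles. *Stochastic Process. Appl.* 121, 2011.
- Giorgi, T., Olivieri, P., Jiang, K., Toni, L. and Papini, M. Impact of connectivity on Laplacian representations in reinforcement learning. *ICML*, 2026. arXiv:2603.08558.
- Kenyon, R. Tilings and discrete Dirichlet problems. *Israel J. Math.* 105, 1998.
- Lempel, A., Even, S. and Cederbaum, I. An algorithm for planarity testing of graphs. *Theory of Graphs (Rome, 1966)*, 1967.
- Lipton, R. J. and Tarjan, R. E. A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36, 1979.
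- Olesker-Taylor, S. and Zanetti, L. Geometric bounds on the fastest mixing Markov chain. *Probab. Theory Relat. Fields* 188, 2024.
- Spielman, D. A. and Teng, S.-H. Spectral partitioning works: planar graphs and finite element meshes. *Linear Algebra Appl.* 421, 2007.
- Xu, R. Singular-value gap of nonreversible Markov processes. arXiv:2606.01683, 2026.

## A Proofs of Section 3

### A.1 Proof of Theorem 3.2

Take $\theta=1/(4\cdot300^2)$ and suppose $p<\theta$. Normalize $H$ so that $0$ is a median of $\bar H$ under $\phi$.

If $\phi(\bar H>h)\ge1/4$, Lemma 3.3 gives (4) with $A=\{\bar H\le0\}$ and $B=\{\bar H>h\}$. The case $\phi(\bar H<-h)\ge1/4$ is symmetric. We may therefore assume that $\mathcal S_0=\{|\bar H|\le h\}$ has measure at least $1/2$.

**Truncating the circulation.** Let $\tilde H$ be $H$ clipped to $[-3h,3h]$, and set
$$\tilde q(x,y)=\frac{q(x,y)+q(y,x)}2+\frac{\tilde H(\text{left})-\tilde H(\text{right})}2,$$
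with faces as in (3). Clipping is a contraction, so $\tilde q\ge0$. The weights $\tilde q$ are balanced and have the same symmetric part as $q$. Hence they have the same row sums and are irreducible. Their stream function is $\tilde H$.

Let $D=\{|\bar H|\ge2h\}$. If $x\notin D$, every face at $x$ has $|H|\le2h+p\le3h$. Thus $\tilde q(x,\cdot)=q(x,\cdot)$ for $x\notin D$.

**Choosing the sets.** Apply Lemma 3.4 to $\tilde q$, with $6h$ in place of $h$. Let $\mu$ be the image under $\xi$ of $\phi$ restricted to $\mathcal S_0$. Among closed axis-parallel squares of $\mu$-measure at least $\theta$, choose one with the smallest half-side $\rho$. Atoms of $\mu$ are smaller than $\theta$, so $\rho>0$.

The concentric square of half-side $150\rho$ is covered by $300^2$ squares of half-side $\rho/2$, so it has measure at most $1/4$. Let $A$ consist of the states of $\mathcal S_0$ in the small square, and $B$ of those outside the large one. Then $\phi(A)\ge\theta$ and $\phi(B)\ge1/4$.

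Write $\widetilde{\operatorname{cap}}$ for capacity under $\tilde q$. The two sets of weights have the same rows off $D$, so
$$\operatorname{cap}(A,B)\le\operatorname{cap}(A,B\cup D)=\widetilde{\operatorname{cap}}(A,B\cup D)\le\widetilde{\operatorname{cap}}(A,B)+\operatorname{cap}(A,D).$$
Lemmas 3.4 and 3.3 bound the last two terms by $Ch$ and $2p^2/h^2$. This proves (4).

**From capacity to relaxation.** Take $h=p^{2/3}$, so that $\kappa:=\operatorname{cap}(A,B)\lesssim p^{2/3}$. Let $(X_j)$ be the stationary chain. If $X_0\in A$ and $X_j\in B$, a crossing begins at one of the times $0,\dots,j-1$. Hence $\mathbb P(X_0\in A,X_j\in B)\le j\kappa$.

Let $v$ be the value function of $\bar r=\mathbf 1_B-\phi(B)$, and note that $\|\bar r\|_\Phi\le1/2$. Pairing $\sum_{j<t}P^j\bar r=v-P^tv$ with $\Phi\mathbf 1_A$ gives
$$t\theta^2-\tfrac12t^2\kappa\le2\|v\|_\Phi\le\tau.$$
If $\kappa\le\theta^2$, the choice $t=\lfloor\theta^2/\kappa\rfloor$ yields $\tau\ge\theta^4/(4\kappa)\gtrsim p^{-2/3}$. If $\kappa>\theta^2$ or $p\ge\theta$, then $p\gtrsim1$ and $\tau\ge1/2$ suffices. Lemma C.1 gives the bound on $t_{\rm mix}$. ∎

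### A.2 Proof of Lemma 3.3

Let $\psi=F\circ\bar H$, and let $u$ be as in (2). For an edge $e=xy$, let $F_e$ be the mean of $F$ between the values of $H$ on the two sides of $e$. If these values coincide, let $F_e$ be the value of $F$ there. With $G'=F$, equation (3) gives
$$\big(q(x,y)-q(y,x)\big)F_e=G(H(\text{left}))-G(H(\text{right})).$$
The right side telescopes around each vertex. Therefore $\sum_{x,y}q(x,y)F_{xy}(u(y)-u(x))=0$.

We also have $|\psi(x)-F_{xy}|\le p/h$ and $\sum_{x,y} q(x,y)\le1$. By (2) and Cauchy–Schwarz,
$$\mathcal E(u)=\langle\psi,Qu\rangle=\sum_{x,y}q(x,y)\big(\psi(x)-F_{xy}\big)\big(u(y)-u(x)\big)\le\frac ph\sqrt{2\mathcal E(u)}.$$
Thus $\operatorname{cap}(A,B)=\mathcal E(u)\le2p^2/h^2$. ∎

### A.3 Proof of Lemma 3.4

Fix adjacent vertices $s_0,s_1$. Let $f$ solve $f(s_0)=0$, $f(s_1)=1$ and $Qf=0$ elsewhere. We call $f(x)$ the *height* of $x$.

**Step 1: reduction to generic weights.** We may assume that $q$ is positive in both directions on every edge and that $f$ is injective.

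To see this, take the numbering $f'$ of Lemma C.2(a). Every edge lies on an $f'$-ascending path from $s_0$ to $s_1$. Summing all such paths gives a positive flow $j$. The symmetric weights $q'(x,y)=j(xy)/|f'(y)-f'(x)|$ make $f'$ harmonic off $\{s_0,s_1\}$. Scale them to have row sums at most $p$.

The weights $(1-\varepsilon)q+\varepsilon q'$ satisfy the hypotheses of the lemma. Their height function is rational in $\varepsilon$ and injective at $\varepsilon=1$, so it is injective for all but finitely many $\varepsilon\in(0,1]$. Suppose the lemma holds for these weights, with drawings $\xi_\varepsilon$. Since $\mathcal S$ is finite, the family of pairs $(A,B)$ to which the lemma applies is constant along some sequence $\varepsilon\to0$. Capacity is continuous in irreducible weights, so any drawing from that sequence works for $q$.

**Step 2: the tiling.** Every vertex other than $s_0,s_1$ now has a higher and a lower neighbor. By Lemma C.2(b), draw the graph with each $x$ at height $f(x)$ and all edges strictly ascending. Normalize $H=0$ on the unbounded face, so that $|H|\le h$.

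For an edge $e=xy$ with $f(x)<f(y)$, define its *width* $w_e(z)$ as the affine function of the height $z$ with
$$w_e(f(x))=q(x,y)\big(f(y)-f(x)\big),\qquad w_e(f(y))=q(y,x)\big(f(y)-f(x)\big).$$
By (3),
$$w_e'=H(\text{right of }e)-H(\text{left of }e),\qquad |w_e'|\le p. \tag{5}$$

At each height $z\in(0,1)$ that contains no vertex, list the edges at that height from left to right. Lay intervals of lengths $w_e(z)$ side by side on a horizontal axis with coordinate $g$, starting from $0$. By (5), the endpoint corresponding to a face moves with slope $dg/dz$ equal to the value of $H$ on that face.

At a vertex $x\ne s_0,s_1$, the equation $Qf(x)=0$ says that the ascending and descending edges have the same total width $\ell(x)$. So the intervals fit together across that height, and the total width is a constant $W$. Attach a descending ray to $s_0$ and an ascending ray to $s_1$, both of constant width $W$. We treat the rays as edges, so that the widths match at every vertex.

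Each edge sweeps out a trapezoid, its *tile*, and tiles have disjoint interiors. Each vertex $x$ becomes a closed horizontal interval $I(x)$ of length $\ell(x)$. This interval is partitioned by the bases of its ascending tiles, and also by those of its descending tiles. We record two facts.

- **(T1)** Every point of a tile lies on a segment that runs through the whole height of the tile, stays inside it, and has $|dg/dz|\le h$.
- **(T2)** The ascending edges at $x$ that gain height at most $\delta$ have total base length at most $p\delta$. The same holds for descending edges.

Define
$$\xi(x)=\big(h^{-1}\cdot\text{midpoint of }I(x),\ f(x)\big).$$
Fix $o=(g_0/h,z_0)$, $\rho$, and nonempty sets $A,B$ as in the lemma. Choose heights $z_-<z_0<z_+$ that contain no vertex, each at distance between $2\rho$ and $3\rho$ from $z_0$. The *strip* is the set of heights $[z_-,z_+]$. Put
$$R=z_+-z_-\in[4\rho,6\rho],\qquad\Lambda=hR.$$

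**Step 3: subdivision.** The *levels* are the vertex heights, the heights $z_\pm$, and two distant heights at which we end the rays. Subdivide every edge at every level, and call the old and new vertices *nodes*. The word "vertex" will always mean an original one. For a new node $a$, let $I(a)$ be the cross-section of its tile, and let $\ell(a)=|I(a)|$.

Suppose $a,b$ are adjacent nodes on levels at distance $\Delta$. Let $I(a,b)\subseteq I(a)$ be the cross-section of their tile at the level of $a$, and set
$$\hat q(a,b)=|I(a,b)|/\Delta.$$
By (5), the net flow along each edge is unchanged, so $\hat q$ is balanced.

Except at the ends of the rays, a node $a$ has total upward weight $\ell(a)/\Delta_{\rm up}$ and total downward weight $\ell(a)/\Delta_{\rm down}$. It follows that the height of the $\hat q$-walk is a martingale there, and that *the probability of stepping up depends only on the level*.

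By gambler's ruin, traversals of an original edge $e$ from $x$ to $y$ have rate
$$\frac{w_e(f(x))}{\Delta}\cdot\frac{\Delta}{|f(y)-f(x)|}=q(x,y).$$
So the $\hat q$-walk, observed at successive distinct vertices, is the $q$-walk with the same rates. It suffices to bound the rate of its crossings from $A$ to $B$.

Let $\Omega$ be the set of nodes strictly inside the strip with $I(a)\subset(g_0-25\Lambda,g_0+25\Lambda)$. Since $25\Lambda\le150h\rho$, the set $B$ is disjoint from $\Omega$. Follow a crossing up to its first node outside $\Omega$, which may be its initial node. Call the crossing *vertical* if this node has height $z_\pm$. Otherwise the interval of this node reaches $g_0+25\Lambda$ or $g_0-25\Lambda$, and we call the crossing *rightward* or *leftward* accordingly.

**Step 4: vertical crossings.** Let $(Y_j)$ be the stationary $\hat q$-walk, and extend $f$ to nodes as their height. Consider the martingale
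$$M_k=\sum_{j<k}\mathbf 1\{Y_j\in\Omega\}\big(f(Y_{j+1})-f(Y_j)\big).$$
We have $\mathbb EM_k^2=kV/\sum_{a,b}\hat q(a,b)$, where
$$V=\sum_{a\in\Omega}\ell(a)(\Delta_{\rm up}+\Delta_{\rm down})\le100\Lambda R.$$
Mark the successive times at which $M$ has moved by at least $\rho/2$ since the previous mark. By orthogonality of martingale increments, the expected number of marks up to time $k$ is at most $4\mathbb EM_k^2/\rho^2$. During a vertical crossing $M$ changes by at least $\rho$, so a mark occurs. Vertical crossings therefore have rate at most $4V/\rho^2\lesssim h$.

By symmetry it remains to treat rightward crossings. Move the origin of $g$ to $g_0+13\Lambda$. Among the nodes in the strip, let $\mathcal N_-$ be those whose interval meets $(-\infty,-12\Lambda]$, and $\mathcal N_+$ those whose interval meets $[12\Lambda,\infty)$. On each level, $\mathcal N_-$ is an initial segment and $\mathcal N_+$ a final segment of the left-to-right order. A rightward crossing begins with a path, strictly inside the strip, from a vertex in $\mathcal N_-$ to a node in $\mathcal N_+$.

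**Step 5: a wide node blocks the strip.** Suppose some node $a$ in the strip has $\ell(a)>2pR$, and $I(a)$ meets $[-8\Lambda,8\Lambda]$. We construct an ascending path through the strip, called a *wall*, all of whose node intervals meet $[-11\Lambda,11\Lambda]$.

If $a$ lies on an edge with no endpoint in the strip, that edge is a wall by (T1). Otherwise, (5) and (T1) give a vertex $x$ in the strip with $\ell(x)>pR$ and a point $\gamma\in I(x)\cap[-9\Lambda,9\Lambda]$. By (T2), $x$ has an ascending edge and a descending edge that both leave the strip, with bases within $pR\le\Lambda$ of $\gamma$. By (T1), these two edges form a wall.

Nodes of $\mathcal N_-$ lie weakly to the left of the wall, and nodes of $\mathcal N_+$ weakly to its right. By planarity, the initial path of a rightward crossing meets the wall. That path starts at a vertex and avoids the levels $z_\pm$. This is impossible for the first kind of wall, and for the second kind the path must visit $x$. The crossing then traverses an original edge into or out of $x$. So rightward crossings have rate at most $2p\le2h$.

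From now on we may assume that
$$\ell(a)\le2pR\le2\Lambda\quad\text{for every node in the strip whose interval meets }[-8\Lambda,8\Lambda]. \tag{6}$$
In particular, the intervals of $\mathcal N_-$ lie to the left of $-8\Lambda$, and those of $\mathcal N_+$ lie to the right of $8\Lambda$.

**Step 6: a monotone potential and its energy.** Keep only the nodes and edge segments in the closed strip, with levels $z_-=\zeta_0<\dots<\zeta_m=z_+$. All sums below refer to this network. Let $\hat Q$ be its operator, defined as $Q$ was. Let $u(a)$ be the probability that its walk from $a$ reaches $\mathcal N_+$ without first meeting $\mathcal N_-$. Then $\hat Qu=0$ off $\mathcal N_-\cup\mathcal N_+$.

This walk agrees with the $\hat q$-walk at interior levels. Considering the last visit to $\mathcal N_-$ before $\mathcal N_+$ is reached, we see that rightward crossings have rate at most
$$J:=\sum_{a\in\mathcal N_-}\sum_b\hat q(a,b)u(b)=\sum_{a\in\mathcal N_-}\hat Qu(a).$$

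*The function $u$ is nondecreasing from left to right on each level.* Indeed, let $a$ be to the left of $a'$ on one level. By planarity, every upper neighbor of $a$ is weakly to the left of every upper neighbor of $a'$, and likewise for lower neighbors. The two nodes have the same probability of stepping up. So one step of averaging preserves the class of $[0,1]$-valued functions that are nondecreasing on each level. Resetting the values to $0$ on $\mathcal N_-$ and $1$ on $\mathcal N_+$ also preserves this class. Iterating these two operations from $\mathbf 1_{\mathcal N_+}$ converges to $u$, which proves the claim.

We use monotonicity through summation by parts. Write $I(a)=[l_a,r_a]$. Let $\beta$ be a function on the interval endpoints of one level that vanishes at the two extreme endpoints. If $U$ is monotone on that level with values in $[0,1]$, then
$$\Big|\sum_aU(a)\big(\beta(r_a)-\beta(l_a)\big)\Big|\le\max|\beta|. \tag{7}$$

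Let $\mathcal D=\sum_{a,b}\hat q(a,b)(u(b)-u(a))^2$. The computation behind (1), applied to $1-u$, gives
$$\mathcal D=2\langle1-u,\hat Qu\rangle+\sum_a(1-u(a))^2\sum_b\big(\hat q(b,a)-\hat q(a,b)\big).$$
The first term equals $2J$. The inner sum in the second term vanishes at interior levels. By (5), at the bottom level it is the difference of $H$ across the tile of $a$, and at the top level it is minus that difference. Applying (7) to both levels yields
$$\mathcal D\le2J+2h. \tag{8}$$

**Step 7: bounding the flux.** Let $\chi(g)$ equal $1$ for $g\le0$ and $0$ for $g\ge\Lambda$, and let it be affine in between. Let $\psi(a)$ and $\psi(a,b)$ be its means over $I(a)$ and $I(a,b)$. Then $\psi=1$ on $\mathcal N_-$ and $\psi=0$ on $\mathcal N_+$. Hence $J=\langle\psi,\hat Qu\rangle=J_1+J_2$, where
$$J_1=\sum_{a,b}\hat q(a,b)\,\psi(a,b)\big(u(b)-u(a)\big),$$
$$J_2=\sum_{a,b}\hat q(a,b)\big(\psi(a)-\psi(a,b)\big)\big(u(b)-u(a)\big).$$

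*The circulation term $J_1$.* Let $G'=\chi$ and $\Delta_j=\zeta_{j+1}-\zeta_j$. For a tile side $z\mapsto g(z)$ between levels $j$ and $j+1$, put
$$D_j(g)=\frac{G(g(\zeta_{j+1}))-G(g(\zeta_j))}{\Delta_j},$$
and set $D_{-1}=D_m=0$. Suppose $a$ on level $j$ and $b$ on level $j+1$ are joined by a tile with sides $g_{\rm left}$ and $g_{\rm right}$. Then
$$\hat q(a,b)\psi(a,b)-\hat q(b,a)\psi(b,a)=D_j(g_{\rm left})-D_j(g_{\rm right}).$$
These differences telescope over the tiles above a node, and over the tiles below it. For an interval endpoint on level $j$, let $\beta_j$ be $D_j$ of the side above it minus $D_{j-1}$ of the side below it. Collecting the coefficient of each $u(a)$, we obtain
$$J_1=\sum_{j=0}^m\ \sum_{a\text{ on level }j}u(a)\big(\beta_j(r_a)-\beta_j(l_a)\big).$$

The two extreme sides are vertical, so $\beta_j$ vanishes there. We also have $|\beta_0|,|\beta_m|\le h$.

On an interior level, the gap between two consecutive nodes lies in a single face of the drawing. So the sides above and below the corresponding endpoint form *one straight line*, of slope at most $h$ in absolute value. Along this line, the derivative of $z\mapsto G(g(z))$ is $(h^2/\Lambda)$-Lipschitz. Therefore
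$$|\beta_j|\le\frac{h^2}{\Lambda}\cdot\frac{\Delta_{j-1}+\Delta_j}2\qquad(0<j<m).$$
By (7),
$$|J_1|\le2h+h^2R/\Lambda=3h. \tag{9}$$

*The vertex term $J_2$.* At a new node $I(a,b)=I(a)$, so it contributes nothing. Only the set $\mathcal X$ of vertices in the strip whose interval meets $[0,\Lambda]$ can contribute. For $x\in\mathcal X$ we have $|\psi(x)-\psi(x,b)|\le\ell(x)/\Lambda$.

By (6), $I(x)\subseteq[-2\Lambda,3\Lambda]$. Within vertical distance $R$ of $x$, the tiles of $x$ therefore lie over $[-3\Lambda,4\Lambda]$. So $\hat Qu=0$ at all new nodes on the edges of $x$, and $u$ is affine in the height along those edges. There are two cases.

- If the edge leaves the strip, the equation at its last node forces $u$ to be constant on it. It contributes nothing.
- If the edge ends at a vertex $y$ in the strip, then $\hat q(x,b)(u(b)-u(x))=q(x,y)(u(y)-u(x))$, where $b$ is the node next to $x$ on it. Since the width is affine, this edge contributes exactly $(q(x,y)+q(y,x))(u(y)-u(x))^2$ to $\mathcal D$.

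Cauchy–Schwarz now gives
$$J_2^2\le\mathcal D\cdot\frac p{\Lambda^2}\sum_{x\in\mathcal X}\ell(x)^2.$$

We bound the last sum by an area. By (T2), the ascending edges at $x$ that gain more than $\ell(x)/(2p)$ in height have total base length at least $\ell(x)/2$. Each keeps at least half its base width over the first $\ell(x)/(4p)\le R/2$ units of height. These parts of tiles have total area at least $\ell(x)^2/(16p)$.

For different $x$ these parts have disjoint interiors, and they all lie in a rectangle of size $7\Lambda\times\frac32R$. Thus $\sum_{x\in\mathcal X}\ell(x)^2\le168\,pR\Lambda$, and
$$J_2^2\le168\,\frac{p^2}h\,\mathcal D\le168\,h\,\mathcal D. \tag{10}$$

Combining (8), (9) and (10) gives $J\le3h+\sqrt{336\,h(J+h)}$, so $J\lesssim h$. All three kinds of crossing therefore have rate $O(h)$. ∎

## B Proofs of Section 4

Bounded values of $n$ are covered by the lazy random walk, so we take $n$ large. Let $U$ be the kernel that attempts a uniformly random nearest-neighbor move and stays put if the move would leave the box. It is doubly stochastic.

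### B.1 The Square Grid

The lower bounds follow from Theorem 3.2 with $p=n^{-2}$. By Lemma C.1, it suffices to construct a chain with $t_{\rm mix}\lesssim n^{4/3}$. Put
$$k=\lfloor n^{1/3}\rfloor,\qquad w=\lfloor n/(4k)\rfloor,\qquad m=2kw.$$
Then $n/4\le m\le n/2$ and $k^2w\asymp w^2\asymp n^{4/3}$.

**Step 1: a circuit on $[m]^2$.** Divide $[m]^2$ into a $2k\times2k$ array of $w\times w$ blocks. Take the directed Hamiltonian cycle of blocks that sweeps the rows alternately and returns along the first column. It turns in $4k$ blocks and goes straight in at least $2k^2$.

Fill each straight block with $w$ parallel paths, and each turning block with $w$ nested L-shaped paths. These join into $w$ disjoint directed cycles, the *lanes*, which cover $[m]^2$. Number them from left to right relative to the direction of travel. A *station* is a transversal row of $w$ vertices in a straight block. There are at least $2k^2w$ stations.

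The chain $P_c$ advances along its lane with probability $1/8$. At a station it also attempts to move one lane left or right, each with probability $1/32$, and the attempt is ignored if that lane does not exist. Otherwise it stays put. We claim that every function $v$ satisfies
$$\operatorname{osc}v\lesssim w^2\,\|(I-P_c)v\|_\infty. \tag{11}$$

Start two copies $X,X'$ at arbitrary states. Move them one at a time until both are at one fixed station. This takes $O(k^2w)$ steps in expectation. Whenever they are at a common station, give them the same instruction. When they enter a turning block, move them one at a time until each reaches the next station.

The lateral attempts are common independent signs. The two lane indices agree by the time the partial sums of these signs have range $w$. This takes $O(w^2)$ attempts in expectation, hence $O(w^2)$ steps at stations and $O(1)$ laps. Each lap adds $O(kw)$ expected steps in turning blocks. So the copies meet after $O(w^2)$ steps in expectation.

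At each step, the conditional mean change of $v(X)-v(X')$ is at most $2\|(I-P_c)v\|_\infty$ in absolute value. Optional stopping proves (11).

**Step 2: stretching to $[n]^2$.** Split $[n]$ into $m$ consecutive intervals with lengths in $\{2,3,4\}$. Identify $[m]^2$ with the *anchors*, the points both of whose coordinates are first elements of intervals. Each edge of $[m]^2$ becomes a straight path of some length $j\in\{2,3,4\}$.

On the path of a lane edge, give each step forward probability $1/8$. On the path of a station edge, give each step probability $j/32$ in both directions. Assign all remaining probability to staying put. This defines a doubly stochastic kernel $P_0$. The union of these paths is the *track*. The kernel $P_0$ is irreducible on the track and fixes every other point.

Let $v$ be a value function of $P_0$ on the track, with $|\bar r|\le1$. At the interior points of lane paths, the Poisson equation bounds the forward differences of $v$ by a constant. At the interior points of station paths, it bounds the second differences. Substituting these bounds into the equation at an anchor shows that the restriction of $v$ to the anchors satisfies $\|(I-P_c)v\|_\infty\lesssim1$. The other values of $v$ lie within $O(1)$ of its range on the anchors. By (11), $\operatorname{osc}v\lesssim w^2$.

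Let $K=T^{-1}\sum_{s<T}P_0^s$, so that $|K\bar r|\le(\operatorname{osc}v)/T$. Take $T=\lceil C'w^2\rceil$ with $C'$ a large constant, and apply this to centered indicators. For every $x$ on the track, $K(x,\cdot)$ is then within $1/8$ in total variation of the uniform distribution on the track.

**Step 3: random actions.** Define
$$P=(1-1/T)P_0+(1/T)U,$$
and call a use of $U$ a *random move*. At least half of the track consists of non-anchors. Each such point $y$ has a neighbor $y'$ off the track, obtained by adding $1$ to its coordinate that is the first element of an interval.

Every point is within distance $6$ of an anchor. So from any $x$, the chain reaches the track by time $T$ with probability $\gtrsim1$. Suppose it first does so at $x_1$. For $s<T$ and a non-anchor $y$ on the track, consider the following continuation. The chain takes $s$ steps of $P_0$ and arrives at $y$, makes a random move to $y'$, and makes no further random move until time $2T$.

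These events are disjoint, and each has probability at least
$$(1-1/T)^{2T}\,\frac{P_0^s(x_1,y)}{4T}.$$
Sum over $s$ and average over $x_1$. We find that $P^{2T}(x,\cdot)$ dominates a constant times the image under $y\mapsto y'$ of $\mu_x$ restricted to the non-anchors. Here $\mu_x$ is a mixture of the distributions $K(x_1,\cdot)$.

Any two of the measures $\mu_x$ share mass at least $\frac12-\frac18-\frac18$ on the non-anchors. So any two rows of $P^{2T}$ share mass $\gtrsim1$. Coupling over successive blocks of $2T$ steps gives $t_{\rm mix}\lesssim T\lesssim n^{4/3}$. ∎

### B.2 The Other Dimensions

A doubly stochastic chain on a path is symmetric, because the net flow through each edge vanishes. Testing its spectral gap with a linear function gives $\tau\gtrsim n^2$. The lazy random walk mixes in time of this order.

Now let $d\ge3$, and allow constants to depend on $d$. The diameter gives $T_d(n)\gtrsim n$.

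For each $i\in[d]$, fix an index $i'\ne i$. A *loop of direction $i$* is a set
$$\{x:\ 2\le x_i\le n-1,\ \ x_{i'}\in\{b_{i'},b_{i'}+1\},\ \ x_j=b_j\text{ for }j\ne i,i'\},$$
where every $b_j$ with $j\neq i$ lies in $[2,n-2]$ and is congruent to $5i$ modulo $5d$. Orient each loop as a cycle, and call all other points *free*.

Distinct loops are at sup-distance at least $4$. For loops of different directions, this is seen in a third coordinate. Each loop is thus surrounded by its own shell of free points, so at least half of all points are free. Since $d\ge3$, a path can detour around a loop inside this shell. Hence any two points at distance $O(1)$ are joined by a path of length $O(1)$ with free interior.

Let $P_0$ advance along the loops and fix the free points, and set $P=(1-1/n)P_0+U/n$. Fix a starting point $x$ and a free target $y$. With probability $\gtrsim1$, the chain is at a free point within $n$ steps. For $i=1,\dots,d$ in turn, require the following.

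1. Within $n$ steps, the chain reaches a nearby loop of direction $i$ by $O(1)$ prescribed random moves. This has probability $\gtrsim1$.
2. It rides the loop until its $i$-th coordinate is within $1$ of $y_i$, and leaves the loop at that moment. This takes at most $2n$ steps and has probability $\gtrsim1/n$.

Each round changes the other coordinates by $O(1)$. Finally, with probability $\gtrsim1$, the chain reaches $y$ by $O(1)$ random moves and stays there until time $t=(3d+2)n$. Thus $P^t(x,y)\gtrsim n^{-d}$ for every $x$ and every free $y$, which gives $t_{\rm mix}\lesssim n$. ∎

## C Auxiliary Results

**Lemma C.1.** *Every irreducible chain with at least two states satisfies $1/2\le\tau\lesssim t_{\rm mix}$.*

*Proof.* The first inequality follows from $\|I-P\|_\Phi\le2$. For the second, assume $t_{\rm mix}<\infty$. The operator $P^t-\mathbf 1\phi^\top$ has norm at most $2$ on $L^1(\phi)$. By submultiplicativity of the total variation distance, it has norm at most $2\cdot2^{-\lfloor t/t_{\rm mix}\rfloor}$ on $L^\infty$. By interpolation, its norm on $L^2(\phi)$ is at most $2\cdot2^{-\lfloor t/t_{\rm mix}\rfloor/2}$. Now sum the series $v=\sum_{t\ge0}P^t\bar r$. ∎

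**Lemma C.2.** *Let $s_0s_1$ be an edge of a plane triangulation with at least four vertices.*

*(a) There is an injective function from the vertices to $[0,1]$, equal to $0$ at $s_0$ and $1$ at $s_1$, for which every other vertex has both a higher and a lower neighbor.*

*(b) For any such function $f$, the graph has a plane drawing with the same faces in which each vertex $x$ has height $f(x)$ and each edge is a strictly ascending curve.*

*Proof.* Part (a) is the existence of $st$-numberings of $2$-connected graphs (Lempel et al., 1967). Part (b) is the upward drawing of a planar $st$-graph with a prescribed topological numbering (Di Battista et al., 1999, Chapter 4), followed by an increasing change of the vertical coordinate. The faces are unchanged because the graph is $3$-connected. ∎
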